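# DECIDABILITY OF THE ∀∃-THEORY OF PATTERNS UNDER CONCATENATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Patterns are the nonempty elements of a free monoid of countably infinite rank. Finitely many patterns may have infinitely many maximal common instances, but these are all factors of strings with string attractors of bounded size. We prove that the first-order theory of concatenation, with arbitrary quantifier alternation, is decidable when each quantifier is restricted to strings with an attractor of a given size, or to their factors.

From this we deduce that the unrestricted ∀∃-theory of the free monoid of countably infinite rank, with constants and negation, is decidable. Three quantifier blocks are known to be undecidable. Over a finite alphabet with at least two letters, the two-block sentences with $n$ outer quantifiers are decidable if and only if at least $n$ letters are excluded from use as constants. As applications, syntactic containment is decidable for unions of intersections of arbitrary patterns, and reduced forms and syntactic characteristic sets are computable.

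*2020 Mathematics Subject Classification.* 03B25, 20M05, 68Q32, 68R15.

*Key words and phrases.* Pattern language, maximal instance, theory of concatenation, string attractor, decidability.

**1 Introduction.** A learner working from positive examples must avoid guesses that are too general, and so it needs to compare languages. For Angluin's pattern languages [1], containment is undecidable [13], even over any fixed finite alphabet with at least two letters ([10], [3]). The usual remedy is to compare the patterns themselves.

Sato and Mukouchi [22] applied this remedy to unions of intersections of pattern languages. An intersection is the union of the languages of the maximal common instances of its patterns. For patterns without repeated variables there are finitely many such instances, and they used this to relate semantic containment to syntactic containment over sufficiently large alphabets. They also observed that arbitrary patterns can have infinitely many maximal common instances. Even the syntactic comparison is then a statement about infinite sets. It is a ∀∃ sentence, involving negation, about the free monoid of countably infinite rank generated by the constants and the variables.

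The first-order theory of concatenation is undecidable (Quine [21]), while the existential theory is decidable (Makanin [16]). Over finite alphabets, already the positive ∀∃-theory is undecidable (Marchenkov [17], Durnev [7]; see also [6]). In countably infinite rank, Vazhenin and Rozenblat [23] proved that the positive theory is decidable, and Durnev, Zetkina and Zetkina [8] proved that the $\exists\forall^2\exists^3$-theory is undecidable. To our knowledge, the case of two blocks with negation has remained open.

In this paper we settle that case. The starting point is that maximal instances, however long, are highly repetitive in the sense of the *string attractors* of Kempa and Prezza [14]. We show that the whole first-order theory of concatenation becomes decidable when the quantifiers range over strings with attractors of given sizes (Theorem 1). We then show that, in infinite rank, two quantifier blocks can always be restricted in this way, so that the ∀∃-theory is decidable (Theorem 2). For finite alphabets with at least two letters we find the exact threshold: one unused letter for each outer quantifier (Theorem 3). Finally we return to intersections of patterns (Theorems 4 and 5). We make no claim about efficiency.

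Several tools come from earlier work. Our parsing is a variant of the locally consistent parsing of Mehlhorn, Sundar and Uhrig [18] and of Jeż's recompression [12]. Christiansen et al. [4] used attractors to count the phrases of such a parsing. Lemma 4 rests on Lentin's principal solutions [15] and on the cut argument of Plandowski and Rytter [20]. Automata were used by Ciobanu, Diekert and Elder [5] to describe the solutions of an equation, and by Hieronymi et al. [11] to decide first-order properties of Sturmian words in a different logic. Two further steps are needed here. The first is a coding of strings, independent of any equation, in which concatenation itself is recognized by an automaton. The second is a descent which simplifies a witness while preserving a *universal* formula.

**2 Preliminaries.** Let $\Sigma$ be a finite alphabet of constant symbols and $X$ a disjoint, countably infinite set of variables. Put $\Omega=\Sigma\cup X$ and call its elements *letters*. The *patterns* are the elements of $\Omega^+$. We write $p\preceq q$ if $p$ is the image of $q$ under a nonerasing endomorphism of $\Omega^*$ that fixes each letter of $\Sigma$. Then $p$ is an *instance* of $q$, and $q$ is a *generalization* of $p$. When using $\preceq$ we identify patterns that differ by a renaming of variables, so every pattern has finitely many generalizations.

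We follow the notation of [22]. For a nonempty finite set $P$ of patterns, let $I(P)$ be the set of common instances of its members, and $\mathrm{mi}\,P$ the set of maximal elements of $I(P)$. For instance, $\mathrm{mi}\{axxa,\,yy\}=\{a^{2n}\mid n\ge2\}$. Put

$$L(\{P_1,\dots,P_n\})=\bigcup_{i=1}^n I(P_i)\cap\Sigma^+ .$$

For sets $S,T$ of patterns, $\mathrm{mg}\,S$ is the set of minimal common generalizations of $S$, and $S\sqsubseteq T$ means that each member of $S$ is an instance of some member of $T$.

To avoid confusion with the elements of $X$, logical variables are called *unknowns*. A *term* is a product of unknowns and letters. A *formula* is built from equations between terms by Boolean connectives and quantifiers. Its *constants* are the letters that occur in it, and these may be any letters of $\Omega$. Unknowns range over $\Omega^*$ unless stated otherwise. Since $x\ne\varepsilon$ is quantifier-free, our results also cover the free semigroup $\Omega^+$.

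An *attractor* of a string $w$ is a set of positions such that every nonempty factor of $w$ has an occurrence containing one of them. Let $\gamma(w)$ be the least size of an attractor. Clearly $w$ has at most $\gamma(w)$ distinct letters. Put

$$W_k=\{w\in\Omega^*\mid\gamma(w)\le k\},\qquad V_k=\{x\mid x\text{ is a factor of some }w\in W_k\}.$$

We shall use the fact that

$$x_1,\dots,x_m\in V_k\ \Longrightarrow\ x_1\cdots x_m\in V_{m(k+2)}. \tag{1}$$

Indeed, let $x_i$ be a factor of $w_i\in W_k$. The attractors of the $w_i$, together with the first positions of the $2m$ blocks, form an attractor of $w_1\cdots w_mx_1\cdots x_m$.

Let $N$ be the set of nonnegative integers. A *Presburger automaton* is a finite nondeterministic automaton that reads finite sequences of vectors in $N^d$. Each transition is labelled by a formula of $(N,+)$ which the current vector must satisfy. These automata are effectively closed under Boolean operations and under adding or projecting away coordinates, and their emptiness problem is decidable (Bès [2], Propositions 2.6 and 2.7).

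We call a set of infinite sequences *recognizable* if it is obtained by appending infinitely many zero vectors to the sequences accepted by such an automaton. An automaton can be modified so that acceptance is unaffected by adding or deleting trailing zero vectors. Hence recognizable sets have the same effective closure properties, with complements taken among the eventually zero sequences.

**3 Concatenation on strings with bounded attractors.** Identify $\Omega_0=\Omega$ with the ordered set $N$. Let $\Omega_{t+1}$ be the set of nonempty nondecreasing strings over $\Omega_t$, ordered by the *reverse* of the lexicographic order.

A *gap* of a string is a place between two adjacent letters. It is a *descent* if the left letter is the larger one. Cutting $u\in\Omega_t^*$ at all its descents yields *pieces*, which are letters of $\Omega_{t+1}$. We write $u'$ for the string of these letters, and identify the gaps of $u'$ with the descents of $u$. Let $e:\Omega_{t+1}^*\to\Omega_t^*$ be the homomorphism that spells out each letter, so that $e(u')=u$. For $w\in\Omega^*$ put $w^{(0)}=w$ and $w^{(t+1)}=(w^{(t)})'$. The *expansion* of a string over $\Omega_t$ is its image in $\Omega^*$ under $e^t$.

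Reversing the order has the following effect:

$$\text{of three consecutive gaps of }u,\text{ at most two are gaps of }u''. \tag{2}$$

For if all three are descents, the two letters $a>b$ between them become one-letter pieces. These satisfy $a<b$ in $\Omega_{t+1}$, so the middle gap is not a descent of $u'$.

Similarly, either $|u'|<|u|$, or $u$ is strictly decreasing and $|u''|\le1$. So there is a least $t$ with $|w^{(t)}|\le1$, the *height* of $w$. Let $A_t(w)$ be the set of letters of $w^{(t)}$, and put

$$\mathrm{wd}(w)=\max_t\sharp A_t(w),\qquad U_K=\{w\in\Omega^*\mid \mathrm{wd}(w)\le K\}\quad(K\ge1).$$

**Lemma 1** *Let $z=xy$. For every $t$ there are factorizations*

$$x^{(t)}=F_t\alpha_t,\qquad y^{(t)}=\beta_tG_t,\qquad z^{(t)}=F_t\delta_tG_t$$

*with $|\alpha_t|,|\beta_t|,|\delta_t|\le15$, and nondecreasing, possibly empty strings $\xi_t,\eta_t$ such that*

$$e(\alpha_{t+1})=\xi_t\alpha_t,\qquad e(\beta_{t+1})=\beta_t\eta_t,\qquad e(\delta_{t+1})=\xi_t\delta_t\eta_t. \tag{3}$$

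*Moreover $\alpha_0=\beta_0=\delta_0=\varepsilon$, and $F_t=G_t=\varepsilon$ when $t$ exceeds the heights of $x$ and $y$.*

*Proof.* Start with $F_0=x$ and $G_0=y$. Let $\xi_t$ be the last piece of $F_t$, and let $F_{t+1}$ be the string of its other pieces. Let $\eta_t$ be the first piece of $G_t$, and let $G_{t+1}$ be the string of its other pieces. If $F_t$ or $G_t$ is empty, so are the two strings derived from it.

A descent of $F_t$ is a descent of both $x^{(t)}$ and $z^{(t)}$, and similarly for $G_t$. Therefore

$$\alpha_{t+1}=(\xi_t\alpha_t)',\qquad\beta_{t+1}=(\beta_t\eta_t)',\qquad\delta_{t+1}=(\xi_t\delta_t\eta_t)'$$

give the required factorizations and satisfy (3). If $|x^{(t)}|\le1$ then $F_{t+1}=\varepsilon$, and similarly for $G_{t+1}$.

Let $n_t$ be the number of gaps inside $\delta_t$. Since $\xi_t$ and $\eta_t$ have no descents, each gap inside $\delta_{t+1}$ lies inside $\delta_t$ or at one of its two ends. Together with (2), this gives

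$$n_{t+1}\le n_t+2,\qquad n_{t+2}\le n_t-\lfloor n_t/3\rfloor+4 .$$

As $n_0=0$, we get $n_t\le12$ for even $t$ and $n_t\le14$ for odd $t$. The same count applies to $\alpha_t$ and $\beta_t$. ∎

**Lemma 2** *(i) $\mathrm{wd}(xy)\le\mathrm{wd}(x)+\mathrm{wd}(y)+15$.*

*(ii) If $f$ is a factor of $w$, then $\mathrm{wd}(f)\le\mathrm{wd}(w)+30$.*

*(iii) $\mathrm{wd}(w)\le121\gamma(w)+30$.*

*Proof.* Part (i) is immediate from Lemma 1, and (ii) follows by applying it twice.

For (iii), fix $t$ and a smallest attractor of $w$. Consider an occurrence of a letter $c$ in $w^{(t)}$ outside the first 15 and the last 15 positions. Let $\pi$ be the factor of length 31 centred there, and let $f$ be its expansion. At every level below $t$, the ends of this factor are descents or ends of the whole string. Hence $f^{(t)}=\pi$.

Write $w=ufv$, where this occurrence of $f$ contains a position $j$ of the attractor. Lemma 1 for $f\cdot v$ gives

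$$\pi=F\alpha,\qquad(fv)^{(t)}=F\delta G,$$

where $G$ is a suffix of $v^{(t)}$. Here $|F\delta|\le46$, and $c$ is the 16th letter of $F$. Lemma 1 for $u\cdot fv$ gives

$$(fv)^{(t)}=\beta\tilde G,\qquad w^{(t)}=\tilde F\tilde\delta\tilde G,$$

where $\tilde F$ is a prefix of $u^{(t)}$. Since $|\beta|\le15$, we can write $F\delta=\beta\rho$ with $c$ occurring in $\rho$. Then $w^{(t)}=\tilde F\,(\tilde\delta\rho)\,G$.

The expansions of $\tilde F$ and $G$ lie within $u$ and $v$, so the expansion of $\tilde\delta\rho$ covers position $j$. As $|\tilde\delta\rho|\le61$, the letter $c$ occurs within distance 60 of the letter of $w^{(t)}$ that covers $j$. This leaves at most 121 possibilities for each $j$. ∎

The *code* of $w\in U_K$ is the following sequence $C_0,C_1,\dots$ of $K\times K$ matrices. List each $A_t(w)$ in increasing order. The first row of $C_0$ lists the numbers $a+1$ for $a\in A_0(w)$. For $t$ from 1 up to the height of $w$, the $(i,j)$ entry of $C_t$ counts the occurrences of the $j$-th letter of $A_{t-1}(w)$ in the $i$-th letter of $A_t(w)$. All other entries, and all later matrices, are zero. A nondecreasing string is determined by its letter counts, so the code determines $w$.

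**Lemma 3** *For each $K$, the following sets are effectively recognizable:*

*(i) the codes of the strings in $U_K$;*

*(ii) the triples of codes of strings $x,y,z\in U_K$ with $xy=z$;*

*(iii) the codes of the strings in $U_K\cap R$, where $R$ is a given regular language over a finite subset of $\Omega$.*

*Proof.* A *table* of height $H$ is a sequence of sets $B_t\subseteq\Omega_t$ $(0\le t\le H)$, each of size at most $3K$, such that every letter in $B_{t+1}$ is a string over $B_t$. We write it as a sequence of matrices in the same way as a code. Our automata read a table together with the purported codes, and the table is projected away at the end.

Letters of $B_t$ are referred to by their ranks. Thus strings of bounded length over $B_t$, and sets of such strings, are finite data. The state after item $t$ holds guessed data about level $t$. The transition reading item $t+1$ compares the data of levels $t$ and $t+1$.

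The image under $e$ of a string of bounded length over $B_{t+1}$ is a product of boundedly many powers of letters of $B_t$. The exponents are entries of the current matrix. Equality and lexicographic order of such products are Presburger conditions on the exponents: distinguish which exponents are zero, and merge adjacent powers of the same letter. In particular, an automaton can check that it is reading a table.

(i) A string $x_H$ of length at most one over $B_H$ determines strings $x_t=e(x_{t+1})$ for $t<H$. The automaton stores only the set of letters and the set of two-letter factors of $x_t$. These are determined by the corresponding sets for $x_{t+1}$ and the current matrix. At level $H$ they must describe a string of length at most one. So the guesses can be verified.

The automaton checks that, for every two-letter factor $cd$ of $x_{t+1}$, the last letter of $c$ is larger than the first letter of $d$. This says precisely that $x_t=x^{(t)}$ for all $t\le H$, where $x=x_0$. The state now shows $A_t(x)$, and whether $|x^{(t)}|\le1$. Hence the automaton can check that $x\in U_K$ and that the input is the code of $x$, whose entries are zeros or specified entries of the table. Every $x\in U_K$ is accepted with $B_t=A_t(x)$.

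(ii) Run the automaton of (i) for $x,y,z$ on one table. In addition, guess strings $\alpha_t,\beta_t,\delta_t$ of length at most 15 over $B_t$. Check that they are empty for $t=0$, that they equal $x_H,y_H,z_H$ for $t=H$, and that (3) holds for some nondecreasing $\xi_t,\eta_t$ over $B_t$. The last condition is Presburger, since $\xi_t$ and $\eta_t$ are given by at most $3K$ exponents each.

If $xy=z$, Lemma 1 provides an accepting run, with $B_t=A_t(x)\cup A_t(y)\cup A_t(z)$ and $H$ larger than the three heights. Conversely, given an accepting run, put

$$F_H=G_H=\varepsilon,\qquad F_t=e(F_{t+1})\xi_t,\qquad G_t=\eta_te(G_{t+1}).$$

Downward induction using (3) gives $x_t=F_t\alpha_t$, $y_t=\beta_tG_t$ and $z_t=F_t\delta_tG_t$. For $t=0$ this yields $z=F_0G_0=xy$.

(iii) Take a homomorphism into a finite monoid that recognizes $R$ and is constant on all but finitely many letters. Store the value of the expansion of each letter of $B_t$. Powers in a finite monoid are ultimately periodic, so the update is Presburger. At level $H$ the state gives the value of $x$. ∎

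A *restricted sentence* is one in which each quantifier ranges over a specified set $W_k$ or $V_k$, where $k$ may depend on the quantifier. Besides equations, it may contain atoms $x\in R$ with $R$ as in Lemma 3.

**Theorem 1** *The truth of restricted sentences is decidable.*

*Proof.* First consider sentences whose quantifiers range over sets $U_K$. Name every constant and every partial product in each equation by a new existentially quantified unknown. Lemma 2(i) gives a computable bound on the width of its value. We may therefore assume that all atoms have the form $xy=z$ or $x\in R$.

Code all strings using the largest bound $K$ that occurs. A smaller bound on the width is a recognizable condition, since the numbers $\sharp A_t$ can be read from the code. Lemma 3 and the closure properties now give an automaton for every subformula, and an emptiness test decides the sentence.

It remains to define $W_k$ and $V_k$ by formulas of this kind. Let $k\ge1$, the case $k=0$ being trivial. A nonempty string $w$ lies in $W_k$ if and only if there are factorizations $w=u_ic_iv_i$ $(1\le i\le k)$ with the following properties. Each $c_i$ is a letter, that is, a nonempty string which is not a product of two nonempty strings. For every nonempty factor $f$ of $w$, there are $i,p,q$ such that $w=pfq$, $p$ is a prefix of $u_i$, and $q$ is a suffix of $v_i$.

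This is a first-order condition whose quantifiers need only range over factors of $w$. Put $K=121k+30$. By Lemma 2, $W_k\subseteq U_K$, and all factors of strings in $U_K$ lie in $U_{K+30}$. So the condition, with its quantifiers ranging over $U_{K+30}$, defines $W_k$ within $U_K$. Finally, $V_k$ consists of those $x\in U_{K+30}$ for which $pxq\in W_k$ for some $p,q\in U_{K+30}$. ∎

Note that the logic FC of Freydenberger and Peterfreund [9] quantifies over the factors of a single string. Theorem 1 therefore decides whether an FC sentence has a model with an attractor of a given size. Without that bound, satisfiability is undecidable [9].

**4 Generalizations of witnesses and the ∀∃-theory.** In this section, formulas contain no regular constraints. We first show that solving an equation in the most general way increases attractors by a constant factor only, however long the equation is.

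**Lemma 4** *Let $u,v$ be factors of a string $s$, and let $C\subseteq\Omega$. Let $h$ be an endomorphism of $\Omega^*$ that fixes each letter of $C$ and satisfies $h(u)=h(v)$. Then $h=g\circ\theta$ for endomorphisms $g,\theta$ that fix each letter of $C$ and have the following properties.*

*(i) $\theta(u)=\theta(v)$. The map $\theta$ sends letters of $uv$ to strings over those letters, and fixes all other letters.*

*(ii) If $u\ne v$, some letter of $uv$ outside $C$ occurs in no image under $\theta$.*

*(iii) $\gamma(\theta(s))\le3\gamma(s)$.*

*(iv) If $h$ is nonerasing, so is $g$.*

*Proof.* If $u=v$, take $\theta$ to be the identity. Otherwise we choose an elementary map $\tau$ that changes one letter $c\notin C$.

(a) If $h(c)=\varepsilon$ for some letter $c$ of $uv$, let $\tau(c)=\varepsilon$.

If (a) does not apply, then $u=pc\cdots$ and $v=pd\cdots$ with distinct letters $c,d$. After interchanging $u$ and $v$ if necessary, one of the following holds.

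(b) $h(c)=h(d)$ and $c\notin C$. Let $\tau(c)=d$.

(c) $h(c)=h(d)r$ with $r\ne\varepsilon$. Then $c\notin C$. Let $\tau(c)=dc$.

We have $h=h_1\circ\tau$, where $h_1=h$ except that $h_1(c)=r$ in case (c). Continue with $\tau(u),\tau(v),h_1$. The sum of $1+|h(a)|$ over the distinct letters $a$ of the equation decreases at each step, so the process stops. Let $\theta$ be the composite of the elementary maps, and $g$ the last endomorphism. Then (i) and (iv) hold.

The map in (c) is injective and cannot make the two sides equal. So if $u\ne v$, a step (a) or (b) occurs, and it removes a letter permanently. This proves (ii).

Call a place in $\theta(u)=\theta(v)$ a *cut* if the part before it is the image of a prefix of $u$ or of $v$. We claim that every factor $f$ of $\theta(u)$ with $|f|\ge2$ has an occurrence that crosses a cut, that is, has letters on both sides of it. We use induction on the number of steps. With no steps, every gap is a cut.

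Otherwise, by induction, some occurrence of $f$ crosses a cut of the equation $\tau(u)=\tau(v)$. In cases (a) and (b) this is also a cut of $u=v$. In case (c), each new cut lies in a copy of $\theta(c)$, just after its prefix $\theta(d)$. If the occurrence crosses no old cut, it lies within this copy of $\theta(c)$. Move it to the copy that follows $\theta(p)$. There it crosses the cut after $\theta(pd)$, which comes from $v$. This proves the claim.

For (iii), fix a smallest attractor of $s$. For each of its positions, mark the first and last positions of its image in $\theta(s)$. If that image is empty, mark the next position of $\theta(s)$, if there is one. Also mark one occurrence of each letter of $\theta(s)$. All these letters occur in $s$, so there are at most $3\gamma(s)$ marks.

Let $f$ be a factor of $\theta(s)$ with $|f|\ge2$. If $f$ lies in the image of a single letter, that letter occurs in $uv$, and the claim applies to $f$. So in every case $f$ has an occurrence that is not contained in the image of one position of $s$. Hence there is a factor $q$ of $s$, with $|q|\ge2$, such that an occurrence of $f$ in $\theta(q)$ begins in the image of the first letter of $q$ and ends in the image of the last. Move $q$ to an occurrence containing a position of the attractor. The corresponding occurrence of $f$ contains a mark. ∎

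The next lemma treats the inner quantifier block. Bold letters denote tuples.

**Lemma 5** *Given $k\ge1$ and a quantifier-free formula $\psi(\mathbf x,\mathbf z)$, one can compute $l$ with the following property. If the components of $\mathbf p$ lie in $V_k$ and $\exists\mathbf z\,\psi(\mathbf p,\mathbf z)$ holds, then there is a witness $\mathbf z$ with components in $V_l$.*

*Proof.* Fix a witness, and keep the equations of $\psi$ that it satisfies. Replace each equation $t_1=t_2$ that it falsifies by a true certificate of one of the forms

$$t_1=y_1cy_2\ \wedge\ t_2=y_1dy_3,\qquad t_1=t_2cy_1,\qquad t_2=t_1cy_1,$$

where $c\ne d$ are specific letters and the $y_i$ are new unknowns. With $\mathbf x=\mathbf p$, we obtain a solvable system of equations all of whose solutions satisfy $\psi$. Its size as a formula is bounded in terms of $\psi$.

Let $C$ consist of the letters of $\mathbf p$ and the constants of the system. Substitute $\mathbf p$ for $\mathbf x$, and replace each other unknown by its own new letter outside $C$. The system becomes a list of pairs $(u_i,v_i)$, $1\le i\le m$, with $h(u_i)=h(v_i)$ for some $h$ fixing $C$. By (1), all the $u_i$, the $v_i$ and the new letters are factors of one string $s$ with $\gamma(s)$ computably bounded.

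Apply Lemma 4 to $s,u_1,v_1,h$. Then apply it to the images of $s,u_2,v_2$ and the remaining endomorphism, and so on. The composite $\theta$ fixes $C$, solves every equation, and satisfies $\gamma(\theta(s))\le3^m\gamma(s)$. The images of the new letters are factors of $\theta(s)$, and they give the required witness. ∎

The outer block is harder, because a generalization of a witness need not satisfy the same universal formulas. We start from the most general tuple and specialize it only when a counterexample forces us to. Each specialization uses up a letter.

**Lemma 6** *Let $\varphi(x_1,\dots,x_n)=\forall\mathbf z\,\psi(\mathbf x,\mathbf z)$, where $\psi$ is quantifier-free with constants in a finite set $C$. One can compute $k$ such that every tuple $\mathbf w$ satisfying $\varphi$ has the form $h(\mathbf p)$, where*

*(i) $\mathbf p$ satisfies $\varphi$, has components in $V_k$, and contains at most $n$ distinct letters outside $C$;*

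*(ii) $h$ is an endomorphism fixing $C$, and it is nonerasing if no component of $\mathbf w$ is empty.*

*Proof.* We construct successive pairs $(\mathbf p,h)$ with $h(\mathbf p)=\mathbf w$ that satisfy (ii). Let $Y$ be the set of letters outside $C$ in the current $\mathbf p$. Initially $\mathbf p$ consists of $n$ distinct letters outside $C$. The map $h$ sends them to the components of $\mathbf w$ and fixes all other letters. These components of $\mathbf p$ lie in $V_1$.

If $\varphi(\mathbf p)$ holds, stop. Otherwise Lemma 5 gives a tuple $\mathbf z$ with $\neg\psi(\mathbf p,\mathbf z)$ and components in $V_l$. Here $l$ is computable from $\psi$ and the current bound for $\mathbf p$.

Let $D$ be the set of letters of $\mathbf z$ outside $C\cup Y$. A permutation of $\Omega$ fixing $C\cup Y$ preserves $\psi$, $\mathbf p$ and $V_l$. So we may assume that no letter of $D$ occurs in $\mathbf w$. Redefine $h$ to be the identity on $D$, which does not change $h(\mathbf p)$.

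Since $\varphi(\mathbf w)$ holds, $\psi(h(\mathbf p),h(\mathbf z))$ is true, while $\psi(\mathbf p,\mathbf z)$ is false. The map $h$ preserves true equations. Hence the two sides of some equation of $\psi$ take values $u,v$ at $(\mathbf p,\mathbf z)$ such that

$$u\ne v,\qquad h(u)=h(v).$$

By (1), the strings $u,v$ and the components of $\mathbf p$ are factors of one string $s$ with $\gamma(s)$ computably bounded. Apply Lemma 4 with the fixed set $C\cup D$, and replace $(\mathbf p,h)$ by $(\theta(\mathbf p),g)$. Then $g(\theta(\mathbf p))=\mathbf w$, and the components of $\theta(\mathbf p)$ lie in $V_{3\gamma(s)}$.

By Lemma 4(i), the letters of $\theta(\mathbf p)$ lie in $C\cup Y\cup D$. None of them lies in $D$, since $g$ fixes $D$ and $\mathbf w$ contains no letter of $D$. By Lemma 4(ii), some letter of $Y$ is also missing. Thus $Y$ shrinks strictly, and the construction stops after at most $n$ rounds. The bounds in these rounds are computable and do not depend on $\mathbf w$. ∎

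**Theorem 2** *The truth of $\exists^*\forall^*$ and $\forall^*\exists^*$ sentences, with constants and negation, is decidable in the free monoid and in the free semigroup of countably infinite rank.*

*Proof.* By negation, it suffices to consider $\exists\mathbf x\forall\mathbf z\,\psi$ in $\Omega^*$. Compute $k$ by Lemma 6, and then compute $l$ by Lemma 5 for $k$ and $\neg\psi$. Then

$$\exists\mathbf x\,\forall\mathbf z\ \psi\iff\exists\mathbf x\in V_k\ \forall\mathbf z\in V_l\ \psi .$$

The forward implication is Lemma 6, and the backward one is Lemma 5. The right side is decidable by Theorem 1. ∎

By [8], the theorem does not extend to three blocks.

**5 Finite alphabets.** We now let the unknowns range over $\Sigma^*$. The following observation is standard (cf. [6]).

**Lemma 7** *Let $\sharp\Sigma\ge2$. An existential sentence with constants in $\Sigma$ is true in $\Omega^*$ if and only if it is true in $\Sigma^*$.*

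*Proof.* A witness in $\Sigma^*$ is a witness in $\Omega^*$. Conversely, take a witness in $\Omega^*$, and let $m$ exceed the lengths of the values of all terms. Choose distinct $a,b\in\Sigma$. Map the $i$-th letter of the witness outside $\Sigma$ to $ab^{m+i}a$, and fix $\Sigma$. A string shorter than $m$ can be recovered from its image by locating the runs of $b$ longer than $m$. So every equation keeps its truth value. ∎

**Theorem 3** *Let $\sharp\Sigma\ge2$, $C\subseteq\Sigma$ and $n\ge0$. Consider the sentences $\exists x_1\cdots\exists x_n\forall\mathbf z\,\psi$, where $\psi$ is quantifier-free with constants in $C$ and $\mathbf z$ has any length. Their truth in $\Sigma^*$ is decidable if and only if $n\le\sharp(\Sigma\setminus C)$. In that case, each of them has the same truth value in $\Sigma^*$ as in $\Omega^*$.*

*Proof.* Let $n\le\sharp(\Sigma\setminus C)$. By Lemma 7, a tuple over $\Sigma$ satisfies $\forall\mathbf z\,\psi$ in $\Sigma^*$ if and only if it does so in $\Omega^*$. By Lemma 6, a sentence true in $\Omega^*$ has a witness with at most $n$ letters outside $C$. A permutation fixing $C$ moves these letters into $\Sigma\setminus C$. So the truth values agree, and Theorem 2 applies.

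Let $n>\sharp(\Sigma\setminus C)$. Use $\sharp(\Sigma\setminus C)$ of the outer unknowns to name the letters outside $C$. That they are distinct letters not in $C$ is a universal condition. All letters are now available, and one outer unknown remains. This is the situation of Durnev's theorem [7], and we include a short reduction for completeness.

The statement "$t$ is a prefix of $q$" is now universal:

$$\forall p,r_1,r_2\ \Big[(t=qr_1\to r_1=\varepsilon)\ \wedge\bigwedge_{c,d\in\Sigma,\ c\ne d}\neg(t=pcr_1\wedge q=pdr_2)\Big].$$

Take a deterministic two-counter machine with states $1,2,\dots$, started in state 1 with empty counters. Its halting problem is undecidable [19]. For distinct letters $a,b$, write a configuration with state $i$ and counters $u,v\in a^*$ as

$$\langle i,u,v\rangle=bb\,a^i\,bau\,bav\,bb .$$

The instructions give finitely many rules $\lambda(u,v)\to\rho(u,v)$ between terms. An increment gives a rule such as $\langle i,u,v\rangle\to\langle j,ua,v\rangle$. A conditional decrement gives two rules, such as $\langle i,ua,v\rangle\to\langle j,u,v\rangle$ and $\langle i,\varepsilon,v\rangle\to\langle j',\varepsilon,v\rangle$.

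Consider the sentence asserting that some $x$ has the prefix $\langle1,\varepsilon,\varepsilon\rangle$ and satisfies, for every rule and all $p,q,u,v$,

$$ua=au\ \wedge\ va=av\ \wedge\ x=p\,\lambda(u,v)\,q\ \Longrightarrow\ \rho(u,v)\text{ is a prefix of }q .$$

It has the required form. If the machine halts, the product of its successive configurations is a witness, because $bba$ occurs there only at the beginning of a configuration. If it does not halt, a witness would have every initial part of the computation as a prefix, which is impossible. ∎

**6 Intersections of arbitrary patterns.** In this section $P$, $P_i$ and $Q_j$ denote nonempty finite sets of patterns, with no restriction on repeated variables. Let $\mathrm{var}(P)$ be the sum, over the patterns in $P$, of their numbers of distinct variables.

**Theorem 4** *Given $P_1,\dots,P_n$ and $Q_1,\dots,Q_m$, it is decidable whether*

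$$\bigcup_{i=1}^n\mathrm{mi}\,P_i\ \sqsubseteq\ \bigcup_{j=1}^m\mathrm{mi}\,Q_j. \tag{4}$$

*Suppose that $\sharp\Sigma\ge2$ and that at least $\max_i\mathrm{var}(P_i)$ letters of $\Sigma$ occur in none of the patterns. Then (4) is equivalent to $L(\{P_1,\dots,P_n\})\subseteq L(\{Q_1,\dots,Q_m\})$.*

*Proof.* Condition (4) says that $I(P_i)\subseteq\bigcup_jI(Q_j)$ for each $i$. Rename the variables of all the patterns apart, and regard them as unknowns with nonempty values. The inclusion fails for $i$ if and only if some assignment gives all patterns of $P_i$ the same value, and no assignment gives that value to all patterns of any one $Q_j$.

This is an $\exists^*\forall^*$ sentence with $\mathrm{var}(P_i)$ outer unknowns. Read in $\Sigma^*$, the same sentence says that $L(\{P_i\})\not\subseteq L(\{Q_1,\dots,Q_m\})$. Apply Theorems 2 and 3. ∎

Note that the assumption on $\Sigma$ does not involve the number $m$ of unions. It cannot be replaced by a bound on $\sharp\Sigma$ that is independent of the patterns, since semantic containment is undecidable over each fixed finite alphabet with at least two letters ([10], [3]).

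Theorem 2 also decides the emptiness of every Boolean combination of the sets $I(\{q\})$. It does so even when the variables of each pattern $q$ are subject to equations and disequations, since the resulting sentence is still of the form $\exists^*\forall^*$.

Finally, we obtain counterparts, for arbitrary patterns and syntactic containment, of the length bound, the reduced sets and the characteristic sets of [22].

**Theorem 5** *(i) Given $P$, one can compute $k$ with $\mathrm{mi}\,P\subseteq V_k$.*

*(ii) There is an algorithm that lists $\mathrm{mi}\,P$ and halts if and only if this set is finite. In particular, given $P$ and $m$, it is decidable whether $\sharp\,\mathrm{mi}\,P\le m$.*

*(iii) If $I(P)\ne\emptyset$, the finite set $\mathrm{mg}\,\mathrm{mi}\,P$ is computable and has the same common instances as $P$.*

*(iv) Given $P_1,\dots,P_n$ and $m\ge1$, one can compute a finite set $S\subseteq\bigcup_i\mathrm{mi}\,P_i$ such that, for all $Q_1,\dots,Q_m$, condition (4) is equivalent to $S\sqsubseteq\bigcup_j\mathrm{mi}\,Q_j$.*

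*Proof.* (i) Rename the variables of the patterns in $P$ apart. Consider the quantifier-free formula stating that these variables are nonempty and that all the patterns have the value $x$. Lemma 6, with $C=\Sigma$, shows that every member of $I(P)$ is an instance of a member of $I(P)\cap V_k$. So every maximal member lies in $V_k$.

(ii) Membership in $\mathrm{mi}\,P$ is decidable, since a pattern has finitely many generalizations. Enumerate $\mathrm{mi}\,P$ by length. Before searching for each further element, use Theorem 4 to test whether the elements found so far already cover $\mathrm{mi}\,P$, and halt if they do.

(iii) Find some $w\in I(P)$. Every common generalization of $\mathrm{mi}\,P$ is among the finitely many generalizations of $w$, and Theorem 4 tests each of these. So $Q=\mathrm{mg}\,\mathrm{mi}\,P$ is computable, and $I(P)\subseteq I(Q)$. Every pattern in $P$ generalizes some member of $Q$, which gives $I(Q)\subseteq I(P)$.

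(iv) For a nonempty finite set $T$ of patterns, let $G(T)$ be its finite set of common generalizations, and put $\overline T=I(G(T))$. Put $\overline\emptyset=\emptyset$. Then $T\subseteq I(Q)$ implies $\overline T\subseteq I(Q)$.

Build a tree of tuples $(T_1,\dots,T_m)$, starting with all $T_j$ empty. At each node, test by Theorem 4 whether $\bigcup_i\mathrm{mi}\,P_i\subseteq\bigcup_j\overline{T_j}$. If so, the node is a leaf. Otherwise find a counterexample $w$, and form $m$ children by adding $w$ to one of the $T_j$. Adding $w$ to a nonempty $T_j$ strictly shrinks the finite set $G(T_j)$. So every branch is finite, and hence the tree is finite.

Let $S$ be the set of counterexamples used. If $S\subseteq\bigcup_jI(Q_j)$, we can follow a branch along which $T_j\subseteq I(Q_j)$ for all $j$. At its leaf we obtain (4). The converse is immediate. ∎

Note that (ii) only semidecides whether $\mathrm{mi}\,P$ is finite. We leave open whether this finiteness is decidable.
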